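# Exact location of spectral zeros between system-poles and system-zeros in symmetric MIMO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Belur showed that each spectral zero of a strictly passive MIMO system with a symmetric state-space realization lies between a pole and the corresponding zero. They also gave a sufficient condition for the zeros to interlace the poles (ZIP). This paper replaces both statements by exact ones for the same class of systems.

Given the poles and zeros, we determine all possible values of the $k$-th spectral zero. The number of ports is left free, and non-minimal realizations are admitted when a pole equals a zero. The values form an interval, described by Horn's inequalities for certain logarithmic distances. Under ZIP, the endpoints are spectral zeros of two explicit SISO systems, and two ports suffice to attain every value. Also under ZIP, the SISO system with the same poles and zeros is extremal in the sense of log-majorization. Finally, for controllable realizations with distinct poles, we give a necessary and sufficient test for ZIP and the exact feed-through level at which it sets in.

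**Index Terms:** spectral zeros, zeros interlacing poles, symmetric state-space realization, RC/RL multiports, Horn inequalities, majorization.

## 1. Introduction

The poles and zeros of an RC or RL one-port determine its transfer function up to a gain, and hence determine its spectral zeros. The latter are the exponents of the trajectories that charge or discharge the circuit optimally. For a multiport, poles and zeros no longer fix these exponents, because the ports can be coupled to the modes in many ways. This paper determines how far each spectral zero can move.

### 1.1 Background and related work

SISO systems with ZIP and their symmetric realizations are classical [2], [3]. Kumar and Belur [1] extended the theory to strictly passive MIMO systems with $A=A^T$, $D=D^T$ and $C=\pm B^T$. For controllable systems they proved the following.

- If every gap between poles exceeds $\lambda_{\max}(BD^{-1}B^T)$, then ZIP holds [1, Theorem 5.6].
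- The $k$-th stable spectral zero lies between the $k$-th pole and the $k$-th zero. Under ZIP the three sequences interlace strictly [1, Theorems 5.9 and 5.10].

They asked for milder conditions for ZIP. For lossless multiports, ter Horst and Naudé [4] obtained a partial interlacing of poles and zeros, which does not involve spectral zeros.

As observed in [1], the squared spectral zeros are the eigenvalues of a product $PQ$ with $0<P\le Q$, where $P$ and $Q$ carry the poles and zeros. Without the constraint $P\le Q$, the possible spectra of $PQ$ are known from the solution of Horn's problem [5]–[7] and its multiplicative version [8]. Friedland [9] and Fulton [10] treat order constraints for sums of matrices. Our problem combines an order constraint with a product, and we have not found it treated before.

Several of our tools have earlier sources. Li and Poon [11] relate diagonal blocks to Horn's problem. Passing from a multiplicative eigenvalue problem to a linear one by taking logarithms is the principle of [8], [12], [13]. Lemma 4.4 is a variant of that principle, which we prove in the form needed. The use of commutation at critical points goes back to Horn [5]. Section 3 uses the classical technique of counting eigenvalues after a low-rank change through an inertia; see [14].

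### 1.2 Poles, zeros and spectral zeros: example

Take poles $-1,-3,-6$ and zeros $-2,-5,-8$, and let $-c_2$ be the middle stable spectral zero. The result of [1] gives $3<c_2<5$. Weyl's product inequalities give $\sqrt6\le c_2\le\sqrt{24}$. Theorem 5.1 shows that the possible values are exactly
$$
3.553\approx\sqrt{\tfrac{15+\sqrt{105}}2}\;\le\; c_2\;\le\;\sqrt{\tfrac{59-\sqrt{601}}2}\approx4.152 .
$$
The endpoints are spectral zeros of $\frac{(s+2)(s+5)}{(s+1)(s+3)}$ and $\frac{(s+5)(s+8)}{(s+3)(s+6)}$.

### 1.3 Contributions of the paper

All results concern strictly passive systems with a symmetric state-space realization.

- Theorem 3.1 characterizes ZIP for controllable systems with distinct poles. Corollary 3.2 gives the exact threshold for scaling the feed-through matrix.
- Theorem 4.5, the main result, gives the exact range of each spectral zero for prescribed poles and zeros, interlaced or not. The range is taken over all numbers of ports, with the convention on minimality in Section 2.2.
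- Theorem 5.1 gives this range in closed form under ZIP and attains it with at most two ports.
- Theorem 5.3 gives sharp joint bounds under ZIP, with the SISO system as one extreme.

### 1.4 Organization of the paper

Section 2 contains preliminaries. Section 3 treats the ZIP test, Section 4 the general range, and Section 5 systems with ZIP. Examples follow in Section 6 and concluding remarks in Section 7.

## 2. Preliminaries

### 2.1 Symmetric state-space realization

All state-space matrices are real. The eigenvalues of a symmetric matrix are ordered $\lambda_1\le\dots\le\lambda_n$, and $X\le Y$ means that $Y-X$ is positive semidefinite.

A *symmetric system* has transfer matrix $G(s)=D+C(sI-A)^{-1}B$, where
$$A=A^T<0,\qquad D=D^T>0,\qquad C=\pm B^T,$$
and $B\in\mathbb R^{n\times m}$ has full column rank. We require strict passivity: $G(\mathrm j\omega)+G(\mathrm j\omega)^*\ge\delta I$ for some $\delta>0$ and all real $\omega$.

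The poles $p_i$ are the eigenvalues of $A$, and the zeros $z_i$ are those of $A-BD^{-1}C$. ZIP means $z_1<p_1<\dots<z_n<p_n$ if $C=B^T$, and $p_1<z_1<\dots<p_n<z_n$ if $C=-B^T$.

### 2.2 Spectral zeros

Put $M=BD^{-1}B^T$ and
$$
(P,Q)=\begin{cases}(-A,\,-A+M)&\text{if }C=B^T,\\(-A-M,\,-A)&\text{if }C=-B^T.\end{cases}
$$
Then $0<P\le Q$. In the second case $P>0$ is equivalent to $G(0)>0$, and so to strict passivity. Conversely, every pair $0<P\le Q$ with $P\ne Q$ arises for either sign, by taking $D=I$ and $BB^T=Q-P$. The number of ports is $m=\operatorname{rank}(Q-P)$.

The spectral zeros are the eigenvalues of the Hamiltonian matrix of the system, which for both signs equals
$$
\frac12\begin{bmatrix}-P-Q&Q-P\\P-Q&P+Q\end{bmatrix}.
$$
In sum and difference coordinates this becomes $-\left[\begin{smallmatrix}0&Q\\P&0\end{smallmatrix}\right]$. Set
$$
a_i=\lambda_i(P),\qquad b_i=\lambda_i(Q),\qquad c_i=\lambda_i(P^{1/2}QP^{1/2})^{1/2}.
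$$
The spectral zeros are $\pm c_i$. If $C=B^T$, the poles are the numbers $-a_i$ and the zeros are the numbers $-b_i$. If $C=-B^T$, these roles are exchanged. In both cases ZIP reads
$$a_1<b_1<a_2<b_2<\dots<a_n<b_n.\tag{1}$$

For increasingly ordered lists with $0<a_i\le b_i$, let $\mathcal S(a,b)$ be the compact set of pairs $P\le Q$ with these spectra. It represents all symmetric systems with the given poles and zeros and any number $m\le n$ of ports.

An uncontrollable mode is an eigenvector of $A$ annihilated by $M$, so it gives a common eigenvalue of $P$ and $Q$. Hence all these realizations are minimal when no pole equals a zero, and in particular under ZIP. Otherwise non-minimal realizations are included.

Since $P^{1/2}QP^{1/2}\ge P^2$ and $Q^{1/2}PQ^{1/2}\le Q^2$, we have the bound of [1]:
$$a_k\le c_k\le b_k.\tag{2}$$

### 2.3 Cayley transform

For $x,t>0$ define
$$
f_x(t)=\frac{t-x}{t+x},\qquad \ell_x(t)=-\log|f_x(t)|=\log\frac{t+x}{|t-x|}\quad(t\ne x).
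$$
The function $\ell_x$ is positive, increasing for $t<x$ and decreasing for $t>x$. The map $f_x$ takes positive definite matrices bijectively onto symmetric matrices with spectrum in $(-1,1)$.

**Lemma 2.1.** *Let $P,Q>0$, $X=f_x(P)$ and $Y=f_x(Q)$. Then $P\le Q$ if and only if $X\le Y$. Moreover, $\lambda_k(X+Y)$ has the sign of $c_k-x$.*

*Proof.* For $U,V>0$, simultaneous diagonalization shows that $U^{-1}-V^{-1}$ and $V-U$ have the same inertia. Since $f_x(t)=1-2x/(t+x)$, the same is true of $f_x(V)-f_x(U)$ and $V-U$. This gives the first claim.

Next, $X=-f_x(x^2P^{-1})$. So $X+Y$ has the inertia of $Q-x^2P^{-1}$, which is congruent to $P^{1/2}QP^{1/2}-x^2I$. ∎

### 2.4 Horn inequalities

To $\mathcal I=\{i_1<\dots<i_r\}$ associate the partition $(i_r-r,\dots,i_1-1)$. Three $r$-subsets $(\mathcal I,\mathcal J,\mathcal K)$ of $\{1,\dots,k\}$, with $1\le r\le k$, form a *Horn triple* if the partition of $\mathcal K$ has a positive Littlewood–Richardson coefficient in the product of the other two.

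Let $\alpha,\beta,\gamma$ be lists of positive numbers of lengths $q$, $k-q$, $k$. Sort them decreasingly and pad $\alpha,\beta$ with zeros to length $k$. We write $\gamma\preceq\alpha\boxplus\beta$ if
$$
\sum_{i\in\mathcal K}\gamma_i\le\sum_{i\in\mathcal I}\alpha_i+\sum_{i\in\mathcal J}\beta_i\qquad\text{for every Horn triple.}
$$
The case $r=k$ is called the *trace inequality*.

Fulton's theorem [10, Corollary to Theorem 3] states that these inequalities hold if and only if there are real symmetric $k\times k$ matrices $\Gamma\le\Gamma_1+\Gamma_2$, where $\Gamma,\Gamma_1,\Gamma_2$ have spectra $\gamma,\alpha,\beta$. We use it in the following block form; compare [11].

**Lemma 2.2.** *We have $\gamma\preceq\alpha\boxplus\beta$ if and only if some symmetric $k\times k$ matrix $H$ has complementary diagonal blocks with spectra $\alpha$ and $\beta$ (unpadded), and ordered eigenvalues entrywise at least $\gamma$.*

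*Proof.* Such an $H$ is positive definite. Write $H=L^TL$ with $L=[L_1\ L_2]$ square and partitioned like $H$. Then $L_1L_1^T+L_2L_2^T$ has the spectrum of $H$, so it dominates a matrix with spectrum $\gamma$. Its summands have the padded spectra $\alpha$ and $\beta$.

Conversely, factor $\Gamma_i=L_iL_i^T$ with $q$ and $k-q$ columns, and put $H=L^TL$. ∎

## 3. An exact test for ZIP in MIMO systems

ZIP requires distinct poles and controllability. Assume both, and write
$$
G(s)=D+\sum_{i=1}^n\frac{R_i}{s-p_i},\qquad G_k=D+\sum_{i\ne k}\frac{R_i}{p_k-p_i}.
$$
Each residue $R_i$ has rank one, and $G_k$ is the regular part of $G$ at $p_k$.

**Theorem 3.1.** *A controllable symmetric system with distinct poles has ZIP if and only if $G_k$ is positive definite on $\ker R_k$ for every $k$.*

*Proof.* Let $C=B^T$ and $A=\operatorname{diag}(p_1,\dots,p_n)$. Then $R_i=\beta_i\beta_i^T$, where $\beta_i^T\ne0$ is the $i$-th row of $B$. We compute the inertia of
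$$\begin{bmatrix}A-p_kI&B\\B^T&D\end{bmatrix}$$
in two ways.

Eliminating $D>0$ leaves $A-M-p_kI$. So the negative eigenvalues count the zeros below $p_k$, and the nullity counts the zeros equal to $p_k$.

Eliminating instead the entries $p_i-p_k$ with $i\ne k$ contributes $k-1$ negative eigenvalues and leaves $\left[\begin{smallmatrix}0&\beta_k^T\\\beta_k&G_k\end{smallmatrix}\right]$. This matrix is congruent to the direct sum of $\operatorname{diag}(1,-1)$ and the form $G_k$ restricted to $\beta_k^\perp=\ker R_k$.

Thus that restricted form is positive definite if and only if exactly $k$ zeros lie below $p_k$ and none equals $p_k$. Requiring this for all $k$ is ZIP.

The argument did not use the sign of $A$. For $C=-B^T$, apply it to $G(-s)=D+B^T(sI+A)^{-1}B$. ∎

**Corollary 3.2.** *In Theorem 3.1 let $D=\eta D_0$ with $D_0>0$, and let $\eta$ range over the values for which the system is strictly passive. Then ZIP holds if and only if*
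$$
\eta>\eta^*:=\max_k\ \max_{\substack{v\in\ker R_k\\ v^TD_0v=1}}\ \sum_{i\ne k}\frac{v^TR_iv}{p_i-p_k}.
$$
*For $m=1$ the condition is void.*

Let $\nu_{\min}$ be the smallest gap between poles. Bounding every $|p_i-p_k|$ below by $\nu_{\min}$ gives $\eta^*\le\lambda_{\max}(BD_0^{-1}B^T)/\nu_{\min}$. This recovers [1, Theorem 5.6].

## 4. Exact range of the spectral zeros of MIMO systems

We first show that the range is an interval. We then prove two lemmas that allow its endpoints to be found.

**Lemma 4.1.** *The values of $c_k$ on $\mathcal S(a,b)$ form a closed interval $[\underline c_k,\overline c_k]$ containing $\sqrt{a_kb_k}$.*

*Proof.* Fix $P$. Let $\mathcal C$ be a connected component of the compact set of matrices $Q\ge P$ with spectrum $b$. We show by induction on $n$ that $\mathcal C$ contains a matrix commuting with $P$.

Choose $Q\in\mathcal C$ maximizing $\lambda_1(Q-P)$, and let $E$ be the corresponding eigenspace of $Q-P$. No skew-symmetric $\Omega$ makes $\Omega Q-Q\Omega$ positive definite on $E$. Otherwise $e^{t\Omega}Qe^{-t\Omega}$ would stay in $\mathcal C$ and increase $\lambda_1(Q-P)$ for small $t>0$.

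By separation, there is a nonzero $W\ge0$ with range in $E$ such that $\operatorname{tr}W(\Omega Q-Q\Omega)=0$ for all skew-symmetric $\Omega$. Hence $WQ=QW$, and the range of $W$ contains an eigenvector of $Q$. This vector lies in $E$, so it is also an eigenvector of $P$. The induction hypothesis on its orthogonal complement proves the claim.

Now take $P=\operatorname{diag}(a_i)$ and $Q=\operatorname{diag}(q_i)\in\mathcal C$. Suppose $i<l$ and $q_i>q_l$. Then $q_l\ge a_l\ge a_i$, so rotating $Q$ in the $(i,l)$-plane preserves $Q\ge P$, and a quarter turn exchanges $q_i$ and $q_l$. Finitely many exchanges lead to $Q=\operatorname{diag}(b_i)$, where $c_k=\sqrt{a_kb_k}$.

Thus every component is mapped by $c_k$ onto an interval containing $\sqrt{a_kb_k}$. The union of these intervals is an interval, and it is closed by compactness. ∎

**Definition 4.2.** A *reflected pair* consists of invertible symmetric matrices $Z\le Y$ with $(Z^{-1}Y)^2=I$.

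For such a pair, the spaces $E_\pm=\ker(Y\mp Z)$ are complementary. They are orthogonal for the form $Z$, since $u^TZv=u^TYv=-u^TZv$ for $u\in E_+$ and $v\in E_-$. On $E_-$ the form $Y-Z=-2Z$ is nonnegative and nondegenerate, so $Z$ is negative definite there.

Reflected pairs are therefore exactly the pairs
$$
Z=SJ_1S^T,\qquad Y=SJ_2S^T,\qquad S\text{ invertible},\tag{3}
$$
where $J_1=\operatorname{diag}(-I_{n_1},-I_{n_2},I_{n_3})$ and $J_2=\operatorname{diag}(-I_{n_1},I_{n_2},I_{n_3})$. The *type* $(n_1,n_2,n_3)$ is determined by the inertias of $Z$ and $Y$.

Define the *log-spectrum* $w=(u,v)\in\mathbb R^{2n}$ by $u_i=\log|\lambda_i(Z)|$ and $v_i=\log|\lambda_i(Y)|$. It lies in the hyperplane $\mathcal V=\{\sum u_i=\sum v_i\}$. Let $\mathcal W$ be the set of log-spectra of reflected pairs of a fixed type.

**Lemma 4.3.** *The set $\mathcal W$ is closed, and $t\mathcal W\subset\mathcal W$ for every $t>0$.*

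*Proof.* If the log-spectra converge, the matrices and their inverses are bounded. A subsequence then converges to a reflected pair of the same type. So $\mathcal W$ is closed.

The second claim says that every eigenvalue $\lambda$ can be replaced by $\operatorname{sgn}(\lambda)|\lambda|^t$. This property passes to direct sums, and the restriction of a reflected pair to a common invariant subspace is reflected. It therefore suffices to treat an *irreducible* pair, meaning one with no nontrivial common invariant subspace.

At an irreducible pair with simple spectra, the map $S\mapsto w$ is a submersion into $\mathcal V$. To see this, let $e_i$ and $e_i'$ be unit eigenvectors of $Z$ and $Y$. The variation $\dot S=\Xi S$ gives
$$\dot u_i=2e_i^T\Xi e_i,\qquad \dot v_i=2e_i'^{\,T}\Xi e_i'.$$
A relation $\sum\rho_i\dot u_i=\sum\sigma_i\dot v_i$ valid for all $\Xi$ means that $\sum\rho_ie_ie_i^T=\sum\sigma_ie_i'e_i'^{\,T}$. This symmetric matrix commutes with $Z$ and $Y$, so it is scalar. The only relation is thus the one defining $\mathcal V$.

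Call the following hyperplanes of $\mathcal V$ *walls*:
$$
u_i=u_l,\quad v_i=v_l\quad(i\ne l),\qquad \sum_{i\in\mathcal I}u_i=\sum_{i\in\mathcal J}v_i\quad(0<|\mathcal I|=|\mathcal J|<n).
$$
A pair whose log-spectrum avoids the walls has simple spectra. It is also irreducible, because $|\det Z|=|\det Y|$ on every common invariant subspace. Hence $\mathcal W$ meets each component of the complement of the walls in a set that is both open and closed in that component. The components are cones, so $tw\in\mathcal W$ whenever $w\in\mathcal W$ avoids the walls.

Finally, consider any irreducible pair. Irreducibility is an open condition on $S$, by compactness of the Grassmannians. Simple spectra occur for a dense set of $S$, since the discriminants of $Z$ and $Y$ are nonzero polynomials in $S$. By the submersion property, the given log-spectrum is then a limit of points of $\mathcal W$ that avoid the walls. Closedness completes the proof. ∎

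Let $H$ be a symmetric matrix partitioned according to $(n_1,n_2,n_3)$. Write $H_{[1]}$, $H_{[12]}$ and so on for its principal submatrices on the indicated blocks.

**Lemma 4.4.** *Let $\alpha,\beta,\gamma,\delta$ be real lists of lengths $n_1$, $n_2+n_3$, $n_1+n_2$, $n_3$. The following are equivalent.*

1. *There is a reflected pair in which $Z$ has eigenvalues $-e^{-\gamma_i}$, $e^{-\delta_i}$ and $Y$ has eigenvalues $-e^{-\alpha_i}$, $e^{-\beta_i}$.*
2. *There is a symmetric $H$ for which $H_{[1]},H_{[23]},H_{[12]},H_{[3]}$ have spectra $\alpha,\beta,\gamma,\delta$, respectively.*

*Proof.* Let $H_t\to H$ be symmetric matrices, with $t\downarrow0$, and put $S_t=(I-tH_t)^{1/2}$. Then
$$
\begin{aligned}
S_tJ_1S_t&=\operatorname{diag}\big(-(I-tH_{[12]}),\ I-tH_{[3]}\big)+o(t),\\
S_tJ_2S_t&=\operatorname{diag}\big(-(I-tH_{[1]}),\ I-tH_{[23]}\big)+o(t).
\end{aligned}
$$
By Weyl's perturbation bound, the log-spectrum of this pair satisfies
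$$w(S_t)/t\longrightarrow w_H,\tag{4}$$
where $w_H$ is the log-spectrum prescribed in statement 1 by the four spectra of $H$. Taking $H_t=H$, Lemma 4.3 gives $w_H\in\mathcal W$. So 2 implies 1.

Conversely, let $w\in\mathcal W$. By Lemma 4.3 there are reflected pairs $(Z_t,Y_t)$ with log-spectrum $tw$. Then $Z_t^2=I+O(t)$ and $Y_t^2=I+O(t)$. Put $W_t=(Z_t^2+Y_t^2)/2$. For $u\in E_+$ and $v\in E_-$ we have $(Y_tu)^TY_tv=-(Z_tu)^TZ_tv$, that is, $u^TW_tv=0$.

In each of $E_\pm$ choose a basis that is orthonormal for $W_t$ and orthogonal for $Z_t$. Let $T$ have these vectors as columns. Then $T^TW_tT=I$, so $T^TT=I+O(t)$. The diagonal matrix $T^TZ_tT$ therefore has square $I+O(t)$. After rescaling the columns by factors $1+O(t)$ and reordering them,
$$T^TZ_tT=J_1,\qquad T^TY_tT=J_2,\qquad T^TT=I+O(t).$$

Thus (3) holds with $S=T^{-T}$, and $S^TS=I-tH_t$ with $H_t$ bounded. By the polar decomposition, $(Z_t,Y_t)$ is orthogonally similar to the pair defined by $S_t$. Along a subsequence $H_t\to H$, and (4) gives $w=w_H$. ∎

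We can now prove the main result. Here $\ell_x$ is applied to lists entry by entry.

**Theorem 4.5.** *Let $0<a_i\le b_i$ be increasingly ordered lists, and fix $k$. The values of $c_k$ on $\mathcal S(a,b)$ form an interval $[\underline c_k,\overline c_k]\subset[a_k,b_k]$ containing $\sqrt{a_kb_k}$.*

*Let $x\in(a_k,b_k)$ differ from all $a_i$ and $b_i$. Then $x\ge\underline c_k$ if and only if*
$$
\ell_x(a_i:i\le k)\ \preceq\ \ell_x(b_i:i\le k,\ b_i<x)\ \boxplus\ \ell_x(b_i:i\le k,\ b_i>x),\tag{5}
$$
*and $x\le\overline c_k$ if and only if*
$$
\ell_x(b_i:i\ge k)\ \preceq\ \ell_x(a_i:i\ge k,\ a_i>x)\ \boxplus\ \ell_x(a_i:i\ge k,\ a_i<x).\tag{6}
$$

Only finitely many $x$ are excluded, so (5) and (6) determine both endpoints. In particular, $\underline c_k$ depends only on the $k$ slowest poles and zeros, and $\overline c_k$ only on the $n-k+1$ fastest.

*Proof.* The first statement is Lemma 4.1 together with (2). Let $q<k$ be the number of $b_i$ below $x$.

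*Necessity of (5).* Take a pair in $\mathcal S(a,b)$ with $c_k\le x$. For small $\varepsilon>0$ put $X=f_x(P)-\varepsilon I$ and $Y=f_x(Q)$. By Lemma 2.1,
$$X<Y,\qquad\lambda_k(X+Y)\le0<\lambda_k(Y).$$
Diagonalize simultaneously, so that $Y-X=SS^T$ and $Y=S\operatorname{diag}(\theta_i)S^T$ with $\theta_1\le\dots\le\theta_n$. The $\theta_i$ are nonzero, and Sylvester's law of inertia gives $0<\theta_k\le\frac12$. Define
$$
Z=S\operatorname{diag}(-|\theta_1|,\dots,-|\theta_k|,\theta_{k+1},\dots,\theta_n)S^T .
$$
Then $(Z,Y)$ is a reflected pair of type $(q,k-q,n-k)$. Also $Z\ge X$, because $-|\theta|\ge\theta-1$ for $\theta\le\frac12$. Consequently
$$
-\log|\lambda_i(Z)|\ \ge\ \gamma_i^\varepsilon:=-\log\big(|f_x(a_i)|+\varepsilon\big)>0\qquad(i\le k).
$$

Lemma 4.4 supplies a symmetric $H$ with three properties:

- the ordered eigenvalues of $H_{[12]}$ are at least the $\gamma_i^\varepsilon$;
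- $H_{[1]}$ has spectrum $\ell_x(b_1),\dots,\ell_x(b_q)$;
- $H_{[23]}$ has spectrum $\ell_x(b_{q+1})\ge\dots\ge\ell_x(b_n)$.

By Cauchy interlacing, the decreasingly ordered eigenvalues of $H_{[2]}$ are at most $\ell_x(b_{q+1}),\dots,\ell_x(b_k)$. Add a positive semidefinite matrix to $H_{[2]}$ to raise them to exactly these values. This does not lower any eigenvalue of $H_{[12]}$. Lemma 2.2 now gives (5) with $\gamma^\varepsilon$ on the left. Let $\varepsilon\to0$.

*Sufficiency of (5).* Take the $k\times k$ matrix $H$ given by Lemma 2.2, and apply Lemma 4.4 with type $(q,k-q,0)$. We obtain $Z=-SS^T$ and $Y=SJ_2S^T$ such that
$$
Z\le Y\le-Z,\qquad\lambda_i(Y)=f_x(b_i),\qquad\lambda_i(Z)\ge f_x(a_i)\quad(i\le k).
$$
Lower the eigenvalues of $Z$ to get $X\le Z$ with $\lambda_i(X)=f_x(a_i)$. Then $X\le Y$ and $X+Y\le0$.

By Lemma 2.1, the matrices $P'=f_x^{-1}(X)$ and $Q'=f_x^{-1}(Y)$ satisfy $P'\le Q'$, and all eigenvalues of $P'Q'$ are at most $x^2$. Hence the pair
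$$\big(P'\oplus\operatorname{diag}(a_{k+1},\dots,a_n),\ \ Q'\oplus\operatorname{diag}(b_{k+1},\dots,b_n)\big)$$
lies in $\mathcal S(a,b)$ and has $c_k\le x$.

*The upper endpoint.* The involution $(P,Q)\mapsto(Q^{-1},P^{-1})$ preserves the constraint $P\le Q$. It turns $c_k$ into the reciprocal of the $(n+1-k)$-th value of the new pair. Since $\ell_{1/x}(1/t)=\ell_x(t)$, condition (5) for the new pair at $1/x$ is condition (6). ∎

## 5. Spectral zeros of MIMO systems with ZIP

In this section we assume (1). For $i\le l$ define the SISO transfer functions
$$g_{i,l}(s)=\prod_{r=i}^l\frac{s+b_r}{s+a_r}.$$
By [1, Theorem 4.2], $g_{i,l}$ has exactly one spectral zero in each interval $(a_r,b_r)$ with $i\le r\le l$, and no other positive ones.

### 5.1 Individual spectral zeros

**Theorem 5.1.** *Under ZIP, $\underline c_k$ is the largest spectral zero of $g_{1,k}$, and $\overline c_k$ is the smallest positive spectral zero of $g_{k,n}$. In particular, $a_k<\underline c_k\le\overline c_k<b_k$. Every value in $[\underline c_k,\overline c_k]$ is attained by a minimal symmetric system with at most two ports.*

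*Proof.* For $i\le k\le l$ and $x\in(a_k,b_k)$ put
$$\Delta_{i,l}(x)=\sum_{r=i}^l\big(\ell_x(b_r)-\ell_x(a_r)\big).$$
Then $g_{i,l}(-x)/g_{i,l}(x)=-e^{-\Delta_{i,l}(x)}$. So $\Delta_{i,l}$ vanishes only at the spectral zero $\xi_{i,l}$ of $g_{i,l}$ in $(a_k,b_k)$. It tends to $-\infty$ at $a_k$ and to $+\infty$ at $b_k$, and therefore has the sign of $x-\xi_{i,l}$.

The trace inequalities in (5) and (6) read $\Delta_{1,k}(x)\ge0$ and $\Delta_{k,n}(x)\le0$. Theorem 4.5 thus gives
$$\xi_{1,k}\le\underline c_k\le\overline c_k\le\xi_{k,n}.$$

To attain every value, let $\tau\in[a_k,b_k]$ and
$$N=\operatorname{diag}(r_1,\dots,r_n)=\operatorname{diag}(b_1,\dots,b_{k-1},\tau,a_{k+1},\dots,a_n).$$
Define nonnegative vectors $u,v$ by
$$
u_i^2=\frac{\prod_l(r_i-a_l)}{\prod_{l\ne i}(r_i-r_l)},\qquad
v_i^2=-\frac{\prod_l(r_i-b_l)}{\prod_{l\ne i}(r_i-r_l)}.
$$
The right-hand sides are nonnegative by (1). Put $P=N-uu^T$ and $Q=N+vv^T$. Evaluating their characteristic polynomials at the $r_i$ shows that they have spectra $a$ and $b$. The pair depends continuously on $\tau$, and $Q-P$ is positive semidefinite of rank at most two.

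We always have $u_i=0$ for $i>k$ and $v_i=0$ for $i<k$. At $\tau=b_k$ also $v_k=0$, so the pair splits into those of $g_{1,k}$ and $g_{k+1,n}$, and $c_k=\xi_{1,k}$. At $\tau=a_k$ also $u_k=0$, so it splits into those of $g_{1,k-1}$ and $g_{k,n}$, and $c_k=\xi_{k,n}$. Empty blocks are omitted. The intermediate value theorem completes the proof. ∎

### 5.2 Joint bounds

The joint bounds rest on a scalar inequality.

**Lemma 5.2.** *Let $m\ge2$, and let $\kappa_1,\dots,\kappa_m$ be nonzero complex numbers with arguments $\theta_i>0$ and $\sum\theta_i<\pi$. Then*
$$\varrho=2^{m-1}\frac{1+\prod\kappa_i}{\prod(1+\kappa_i)}\notin[1,\infty).$$

*Proof.* Put $t_i=\kappa_i/(1+\kappa_i)$, $\phi_i=\arg t_i$ and $\psi_i=-\arg(1-t_i)$. Then $\phi_i,\psi_i>0$ and $\phi_i+\psi_i=\theta_i$. The sine rule in the triangle $0,1,t_i$ gives
$$
4|t_i(1-t_i)|=F(\phi_i,\psi_i),\qquad F(\phi,\psi):=\frac{4\sin\phi\sin\psi}{\sin^2(\phi+\psi)}.
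$$

We have $\varrho=2^{m-1}\big(\prod t_i+\prod(1-t_i)\big)$. Suppose $\varrho>0$, and put $t=2^{m-1}\prod t_i/\varrho$. Then $t$ has argument $\Phi=\sum\phi_i$, and $1-t$ has argument $-\Psi=-\sum\psi_i$. The sine rule for $t$ yields
$$\varrho^2=\frac{\prod_iF(\phi_i,\psi_i)}{F(\Phi,\Psi)}.$$

By the product formula for the sine, $\log(\sin y/y)=-\sum_{r\ge1}e_ry^{2r}$ on $(0,\pi)$, with all $e_r>0$. Hence $F=F_0e^{F_1}$, where
$$
F_0=\frac{4\phi\psi}{(\phi+\psi)^2}\le1,\qquad F_1=\sum_{r\ge1}e_r\big(2(\phi+\psi)^{2r}-\phi^{2r}-\psi^{2r}\big).
$$
The factor $F_0$ is a concave function of $\phi/(\phi+\psi)$, and $\Phi/(\Phi+\Psi)$ is a convex combination of the $\phi_i/\theta_i$. So
$$F_0(\Phi,\Psi)\ge\min_iF_0(\phi_i,\psi_i)\ge\prod_iF_0(\phi_i,\psi_i).$$
The series $F_1$ is nonzero, with nonnegative coefficients and only terms of degree at least two. So $F_1(\Phi,\Psi)>\sum_iF_1(\phi_i,\psi_i)$. Therefore $\varrho<1$. ∎

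**Theorem 5.3.** *Assume ZIP, and let $d_1<\dots<d_n$ be the positive spectral zeros of $g=g_{1,n}$. Every pair in $\mathcal S(a,b)$ satisfies*
$$
\prod_{i\le k}\sqrt{a_ib_i}\ \le\ \prod_{i\le k}c_i\ \le\ \prod_{i\le k}d_i\qquad(k=1,\dots,n),
$$
*with equalities for $k=n$. The diagonal pair attains all the lower bounds, and the SISO system attains all the upper bounds.*

*Proof.* The lower bounds are the classical log-majorization for a product of positive definite matrices [15, Chapter III]. The equalities follow from $\det PQ=\prod a_ib_i$. It remains to prove the upper bounds.

Write $Q-P=BB^T$ with $B$ of full column rank $m$, and let $G(s)=I+B^T(sI+P)^{-1}B$. Then $\det G=g$. If $m=1$ then $c=d$, so let $m\ge2$.

*Step 1: phases.* For $\operatorname{Im}s>0$, let $\kappa_i(s)$ be the eigenvalues of $G(s)^{-1}G(-s)$. For every $\tau\ge0$, the matrix $G(-s)-\tau G(s)$ has positive definite imaginary part and is therefore invertible. So $\kappa_i\notin[0,\infty)$. The sum $\Theta(s)$ of their arguments, each taken in $(0,2\pi)$, is thus continuous.

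We have $\prod\kappa_i=g(-s)/g(s)$. One argument of this number is the total angle $\Theta_0(s)$ subtended at $s$ by the intervals $(a_i,b_i)$ and $(-b_i,-a_i)$. These intervals are disjoint by (1), so $0<\Theta_0<\pi$.

The difference $\Theta-\Theta_0$ is a constant multiple of $2\pi$. As $y\to\infty$,
$$G(\mathrm jy)^{-1}G(-\mathrm jy)=I+2\mathrm jB^TB/y+O(y^{-2}),$$
so both $\Theta(\mathrm jy)$ and $\Theta_0(\mathrm jy)$ tend to zero. Hence $\Theta=\Theta_0<\pi$ throughout.

*Step 2: an omitted half-line.* Since $\frac12(G(s)+G(-s))=I+B^TP(P^2-s^2I)^{-1}B$, we have
$$\det\tfrac12\big(G(s)+G(-s)\big)=\prod_i\frac{c_i^2-s^2}{a_i^2-s^2}.$$
The same identity holds for $g$ with $d$ in place of $c$. Dividing the two gives
$$\prod_i\frac{d_i^2-s^2}{c_i^2-s^2}=2^{m-1}\frac{1+\prod\kappa_i}{\prod(1+\kappa_i)}.$$
Using principal logarithms, define on the upper half-plane the holomorphic function
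$$\varphi(s)=\sum_i\log\frac{d_i^2-s^2}{c_i^2-s^2}.$$
By Lemma 5.2, $\varphi$ omits $[0,\infty)$. It therefore has a holomorphic square root $h$ with values in the upper half-plane.

*Step 3: a positive measure.* We have $h(s)=O(1/|s|)$ at infinity and $h(-\bar s)=-\overline{h(s)}$. By the Nevanlinna representation [16], there is a finite, positive, even measure $\sigma$ with
$$h(s)=\int\frac{d\sigma(t)}{t-s}=s\int\frac{d\sigma(t)}{t^2-s^2}.$$
Put $w=s^2<0$. Square this formula and use $1/(xy)=\int_0^1(\lambda x+(1-\lambda)y)^{-2}d\lambda$ for $x,y>0$. We obtain
$$\frac{\varphi(s)}w=\int\frac{d\rho(\tau)}{(\tau-w)^2}\tag{7}$$
for a finite positive measure $\rho$ on $[0,\infty)$.

Now let
$$\Lambda(\tau)=\sum_i\big(\log^+(\tau/c_i^2)-\log^+(\tau/d_i^2)\big).$$
This function is continuous, and it has compact support because $\prod c_i=\prod d_i$. Integration by parts gives
$$\int_0^\infty\frac{\log^+(\tau/c^2)}{(\tau-w)^2}\,d\tau=-\frac1w\log\Big(1-\frac w{c^2}\Big).$$
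So (7) also holds with $\Lambda(\tau)\,d\tau$ in place of $d\rho$. Integrating in $w$ from $-\infty$ and using uniqueness of the Stieltjes transform, we get $\Lambda\,d\tau=d\rho$. Thus $\Lambda\ge0$.

By (1) and (2), $\Lambda(b_k^2)=2\sum_{i\le k}\log(d_i/c_i)$, which proves the upper bounds. ∎

## 6. Examples

**Example 6.1 (Feed-through thresholds).** We apply Corollary 3.2 to the two examples of [1]. The first is
$$G=\eta I+\operatorname{diag}\Big(\tfrac1{s+3}+\tfrac1{s+7},\ \tfrac1{s+4}+\tfrac1{s+8}\Big).$$
The maximum in Corollary 3.2 occurs at the pole $-8$ and gives $\eta^*=\frac15+1=\frac65$. The sufficient condition of [1] requires $\eta>2$.

The second has $A=-L-0.1I$, where $L$ is the Laplacian of a path on four nodes. The ports are at the two ends, and $D=0.1\eta I$. The eigenvalues of $L$ are $0$, $2-\sqrt2$, $2$, $2+\sqrt2$. The residues have traces $\frac12$, $\frac{2+\sqrt2}4$, $\frac12$, $\frac{2-\sqrt2}4$, and their ranges alternate between the directions $(1,1)$ and $(1,-1)$.

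For a unit vector $v\in\ker R_k$, the sum in Corollary 3.2 is negative at the slowest pole and equals $\frac12$ at the other three. So $\eta^*=5$, whereas the sufficient condition requires $\eta>5(2+\sqrt2)\approx17.07$. Both exact thresholds agree with the borderline values tabulated in [1].

**Example 6.2 (No interlacing).** Let $a=(1,2,5)$, $b=(3,4,6)$ and $k=3$. For $x\in(5,6)$, the Horn triple $\mathcal I=\mathcal K=\{1,3\}$, $\mathcal J=\{1,2\}$ in (5) gives
$$\ell_x(5)+\ell_x(1)\le\ell_x(4)+\ell_x(6).$$
As in the proof of Theorem 5.1, this says that $x$ is at least the largest root of $x^4-31x^2+120$. That value is attained by
$$\operatorname{diag}\Big(\tfrac{(s+4)(s+6)}{(s+1)(s+5)},\ \tfrac{s+3}{s+2}\Big).$$
Also $c_3^2\le\|P\|\|Q\|=30$, with equality for the diagonal pair. The exact range of $c_3$ is therefore
$$\Big[\sqrt{(31+\sqrt{481})/2},\ \sqrt{30}\Big]\approx[5.145,\ 5.477],$$
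compared with $(5,6)$ from [1].

The trace inequality is strict at the left endpoint, since $\ell_x(3)>\ell_x(2)$. So the other Horn inequalities are needed when ZIP fails.

## 7. Concluding remarks

For strictly passive symmetric systems, we replaced the sufficient condition for ZIP in [1] by an equivalent one. We also replaced the pole-zero interval for each spectral zero by its exact range. Under ZIP, the endpoints of that range and the extreme partial products come from SISO systems and their direct sums.

Two questions remain. We have not described the full joint range of $(c_1,\dots,c_n)$; Theorem 5.3 gives only sharp bounds on its partial products under ZIP. Without ZIP, we have not determined the range when the number of ports is fixed. Conditions (5) and (6) are then still necessary, but need not be sufficient.

## References

[1] S. Kumar and M. N. Belur, "Interlacing properties of system-poles, system-zeros and spectral-zeros in MIMO systems," arXiv:2007.13599; *IEEE Trans. Automat. Control* 67 (2022), 3746–3753. Theorem numbers refer to the July 2020 preprint.

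[2] J. C. Willems, "Realization of systems with internal passivity and symmetry constraints," *J. Franklin Inst.* 301 (1976).

[3] B. Srinivasan and P. Myszkorowski, "Model reduction of systems with zeros interlacing the poles," *Systems Control Lett.* 30 (1997).

[4] S. ter Horst and A. Naudé, "The convex invertible cone structure of positive real odd rational matrix functions," arXiv:2002.08068.

[5] A. Horn, "Eigenvalues of sums of Hermitian matrices," *Pacific J. Math.* 12 (1962).

[6] A. A. Klyachko, "Stable bundles, representation theory and Hermitian operators," *Selecta Math.* 4 (1998).

[7] A. Knutson and T. Tao, "The honeycomb model of $GL_n(\mathbb C)$ tensor products I," *J. Amer. Math. Soc.* 12 (1999).

[8] A. A. Klyachko, "Random walks on symmetric spaces and inequalities for matrix spectra," *Linear Algebra Appl.* 319 (2000).

[9] S. Friedland, "Finite and infinite dimensional generalizations of Klyachko's theorem," *Linear Algebra Appl.* 319 (2000).

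[10] W. Fulton, "Eigenvalues of majorized Hermitian matrices and Littlewood–Richardson coefficients," *Linear Algebra Appl.* 319 (2000); arXiv:math/0209240.

[11] C.-K. Li and Y.-T. Poon, "Principal submatrices of a Hermitian matrix," *Linear Multilinear Algebra* 51 (2003).

[12] A. Alekseev, E. Meinrenken and C. Woodward, "Linearization of Poisson actions and singular values of matrix products," *Ann. Inst. Fourier* 51 (2001).

[13] S. Evens and J.-H. Lu, "Thompson's conjecture for real semisimple Lie groups," in *The Breadth of Symplectic and Poisson Geometry*, Birkhäuser, 2005.

[14] P. Arbenz and G. H. Golub, "On the spectral decomposition of Hermitian matrices modified by low rank perturbations with applications," *SIAM J. Matrix Anal. Appl.* 9 (1988).

[15] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[16] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*, Springer, 1974.
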